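# IS SIMULATED TEMPERING ALWAYS TWICE AS EFFICIENT AS METROPOLIS-COUPLED MCMC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Metropolis-coupled Markov chain Monte Carlo (MCMCMC) with Simulated Tempering run with exact normalising constants. Both algorithms temper by taking powers, within-temperature mixing is assumed immediate, and each uses the temperatures which minimise its mean round-trip time. For product targets in high dimension, MCMCMC is known to be half as efficient. We prove that for every target the ratio of the two round-trip times lies between 1 and 4. Every value in this range occurs as a high-dimensional limit, even when the limiting energy curve is prescribed. We then prove that the ratio tends to 2, and that the 0.234 acceptance rule is asymptotically optimal, whenever the mean energy varies by $O(d)$ in dimension $d$ and the specific heat converges in measure to a nonzero limit. This covers the Ising model in two or more dimensions and the planar Potts models, across their phase transitions.

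*Key words and phrases.* Metropolis-coupled MCMC, parallel tempering, simulated tempering, optimal scaling, round-trip time.

## 1. Introduction

Simulated Tempering [12] and Metropolis-coupled Markov chain Monte Carlo (MCMCMC, or *parallel tempering*) [7] both sample from a density $f$ with the help of its powers $f^\beta$, for $\bar\beta\le\beta\le1$. Simulated Tempering moves a single chain up and down a ladder of inverse temperatures. To visit the rungs equally often, it must know the constants $Z(\beta)=\int f^\beta$. MCMCMC keeps one chain at each rung and swaps their values, and these constants cancel.

Atchadé, Roberts and Rosenthal [1] studied both algorithms for targets $f_d(\mathbf x)=\prod_{i=1}^d f(x_i)$ as $d\to\infty$. They showed that the best acceptance rate for temperature moves is 0.234 in both cases, and that Simulated Tempering is then exactly twice as efficient [1, Corollary 1]. This factor of two may be read as the price which MCMCMC pays for not knowing $Z$. But it comes from a Gaussian calculation, in which a swap involves two independent energies and so twice the variance. What is the price for other targets? Is it even bounded?

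We answer this question for the mean round-trip time, under the "reset" assumption of [1, Section 5.1] that each chain equilibrates immediately within its temperature. Our first result (Theorem 1) is that the price is at most 4 for every target, in every dimension. The reason is that any Simulated Tempering move can be replaced by two swaps, each accepted at least as often. Theorem 2 shows that the set of possible limiting prices is exactly $[1,4]$, and that the limiting mean energy carries no information about which one occurs.

We shall then show (Theorem 3) that convergence of one more derivative restores the factor 2. If the mean energy varies by $O(d)$ and the specific heat converges in measure to a nonzero limit, then both the factor 2 and the 0.234 rule hold asymptotically. No product structure is needed, and phase transitions are allowed. In particular (Corollary 2), this applies to the Ising model, which was studied by simulation in [1, Section 3.4].

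### 1.1. Toy Example.

Suppose that $\log f$ takes three equally spaced values. For suitable volumes of the three level sets, their probabilities are proportional to $(\epsilon e^{-t},1,\epsilon e^{t})$, with $t$ affine in $\beta$. Taking $\epsilon$ small, we can arrange that they are approximately $(1-a,a,0)$ at the hot end and $(0,a,1-a)$ at the cold end.

A Simulated Tempering move between the two ends succeeds when the chain is at the middle level, which has probability $a$. A swap needs both chains to be there, which has probability $a^2$. So on a *common* ladder, MCMCMC can be arbitrarily worse.

Now add a third chain at $t=0$, where the probabilities are approximately $(0,1,0)$. It swaps with each of the other two with probability $a$. The acceptance rate is restored, the ladder is twice as long, and a random walk on a long ladder made of such pieces is four times as slow. We shall see that this repair is always available, and that for some targets it cannot be asymptotically improved.

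## 2. Comparison for Arbitrary Targets

Fix $\bar\beta\in(0,1)$. By a *target* we mean a positive function $f$ on a $\sigma$-finite measure space $(\mathcal X,dx)$, with $Z(\beta)<\infty$ on an open interval containing $[\bar\beta,1]$. Write $g=\log f$ and $\pi_\beta=f^\beta/Z(\beta)$. The mean and variance of $g$ under $\pi_\beta$ are
$$M(\beta)=(\log Z)'(\beta),\qquad I(\beta)=(\log Z)''(\beta).$$
The stationary acceptance rates of Simulated Tempering (always with the exact constants) and of MCMCMC are
$$a_{ST}(\beta,\beta')=\int\pi_\beta\wedge\pi_{\beta'}\,dx,\qquad a_{MC}(\beta,\beta')=\iint \pi_\beta(x)\pi_{\beta'}(y)\wedge\pi_\beta(y)\pi_{\beta'}(x)\,dx\,dy .$$

A *ladder* is a sequence of *rungs* $1=\beta_0>\beta_1>\dots>\beta_n=\bar\beta$. The intervals between consecutive rungs are its *gaps*, and $a_j$ is the acceptance rate of the $j$th gap. At each iteration, Simulated Tempering proposes a move up or down with probability $1/2$ each. MCMCMC proposes swaps across all the even gaps or all the odd gaps, with probability $1/2$ each.

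We assume that between iterations every chain is redrawn independently from its current $\pi_\beta$. The inverse temperature of a tracked chain is then a birth-and-death process, which crosses an adjacent gap $j$ with probability $a_j/2$. Its mean time to go from $1$ to $\bar\beta$ and back is (see [13] or [17, Theorem 1])
$$T=2(n+1)\sum_{j=1}^n\frac1{a_j}. \tag{1}$$
MCMCMC updates $n+1$ chains per iteration, and all of them make round trips. Hence for both algorithms $T$ is the number of within-temperature updates spent per round trip. We write $T^*_{ST}$ and $T^*_{MC}$ for the infimum of (1) over all ladders, of any length. By the Cauchy–Schwarz inequality,
$$\sqrt{T/2}\ \ge\ \sum_j a_j^{-1/2}. \tag{2}$$

We need a few standard facts. Let $\beta\le\beta'$, and let $X\sim\pi_\beta$ and $Y\sim\pi_{\beta'}$ be independent. Splitting the double integral according to the sign of $g(x)-g(y)$ gives (cf. [9])
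$$a_{MC}(\beta,\beta')=\mathbf P\big(g(X)>g(Y)\big)+\mathbf P\big(g(X)\ge g(Y)\big). \tag{3}$$
The Neyman–Pearson lemma gives
$$a_{ST}(\beta,\beta')=\min_{\chi:\mathcal X\to[0,1]}\big\{\mathbb E\chi(X)+\mathbb E[1-\chi(Y)]\big\}, \tag{4}$$
with the minimum attained by the indicator of a set $\{g>c\}$. Both rates are positive and continuous, and they equal 1 on the diagonal. Since $g$ is stochastically increasing in $\beta$, neither rate increases when $[\beta,\beta']$ is enlarged. Finally,
$$a_{MC}(\beta,\beta')\le a_{ST}(\beta,\beta')\le\int\sqrt{\pi_\beta\pi_{\beta'}}\,dx=\exp\Big\{-\frac12\int_\beta^{\beta'}\min(u-\beta,\beta'-u)\,I(u)\,du\Big\}. \tag{5}$$
The first inequality follows by moving the $y$ integral inside the minimum. The equality is Taylor's formula for $\log Z$.

### 2.1. Main Result.

**Theorem 1.** *For every target and all $\bar\beta\le\beta\le\gamma\le\beta'\le1$,*
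$$a_{MC}(\beta,\gamma)+a_{MC}(\gamma,\beta')\ \ge\ 2\,a_{ST}(\beta,\beta'). \tag{6}$$
*Hence every gap can be split into two gaps whose swap acceptance rates are both at least its Simulated Tempering acceptance rate. Furthermore,*
$$T^*_{ST}\ \le\ T^*_{MC}\ \le\ 4\,T^*_{ST}. \tag{7}$$

*Proof.* We use the middle chain as a random threshold. Let $W\sim\pi_\gamma$, and put
$$\chi(x)=\mathbf P\big(g(W)<g(x)\big)+\tfrac12\mathbf P\big(g(W)=g(x)\big).$$
By (3), $a_{MC}(\beta,\gamma)=2\mathbb E\chi(X)$ and $a_{MC}(\gamma,\beta')=2\mathbb E[1-\chi(Y)]$. So (6) follows from (4).

If $a_{MC}(\beta,\beta')<1$, then $a_{MC}(\beta,\gamma)-a_{MC}(\gamma,\beta')$ is positive at $\gamma=\beta$ and negative at $\gamma=\beta'$. At a zero of this difference, (6) shows that both rates are at least $a_{ST}(\beta,\beta')$. If $a_{MC}(\beta,\beta')=1$, any $\gamma$ will do.

Now split every gap of a Simulated Tempering ladder with rates $a_1,\dots,a_n$. The resulting MCMCMC ladder has round-trip time at most $2(2n+1)\sum_j2/a_j$, which gives the upper bound in (7). The lower bound follows from (5). ∎

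The same splitting deals with other criteria, including the expected squared jumping distance used in [1].

**Corollary 1.** *The following hold for every target.*

*(a) For any function $h$, the supremum of $(h(\beta')-h(\beta))^2a(\beta,\beta')$ over all pairs is between one and four times as large for $a_{ST}$ as for $a_{MC}$.*

*(b) The least number of gaps which keeps all acceptance rates at or above a given level in $(0,1)$ is between one and two times as large for MCMCMC as for Simulated Tempering.*

*(c) The bounds (7) remain true if (1) is replaced by the non-reversible round-trip time $2(n+1)\big(1+\sum_j(1-a_j)/a_j\big)$ of [17, Theorem 1].*

*Proof.* In each case one bound follows from (5), and the other from splitting the gaps. For (a), note that one of the two new gaps carries at least half of the increment of $h$. ∎

### 2.2. Every Factor Between One and Four Occurs.

For a sequence of targets $f_d$, we write $M_d$ and $I_d$ for the mean and variance of $g_d=\log f_d$.

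**Theorem 2.** *Let $U$ be continuous and strictly increasing on $[\bar\beta,1]$, and let $\rho\in[1,4]$. There are targets $f_d$, on boxes in $\mathbf R^d$, such that $M_d/d\to U$ uniformly and $T^*_{MC}/T^*_{ST}\to\rho$ as $d\to\infty$.*

For instance, $U$ may be the mean log-density of any non-uniform product target. The limiting energy curve then agrees with that of a target whose ratio is 2.

*Proof.* By (3) and (4), the acceptance rates depend only on the *density of states*, that is, on the image of $dx$ under $g$. Any finite nonzero measure of bounded support is the density of states of a target on a box: let $g(\mathbf x)$ be its quantile function evaluated at $x_1$. So it suffices to construct such measures.

**Step 1: the construction.** Fix integers $m\ge1$ and $k\ge2$, and fix $b\in(0,1)$. Define $\eta:[0,2]\to[0,1]$ by
$$\eta(u)=0\ \text{ on }[0,b],\qquad \eta(u)=(u/2)^k\ \text{ on }(b,1],\qquad \eta(u)=1-\eta(2-u)\ \text{ on }(1,2].$$
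The image of Lebesgue measure under $\eta$ has atoms of mass $b$ at $0$ and $1$. Let $\mu$ be the measure on $[0,m+1]$ whose restriction to each *block* $[j,j+1]$ is the translate of this image. Neighbouring blocks share an atom of mass $b$. We describe a law on block $j$ by giving a law for $u$, where $\xi=j+\eta(u)$.

Put $\Delta=(U(1)-U(\bar\beta))/m$, and define $\bar\beta=\gamma_0<\dots<\gamma_m=1$ by $U(\gamma_j)=U(\bar\beta)+j\Delta$. Let $\psi$ be continuous, with slope $\gamma_j$ on block $j$. We take $g_d=d\,(U(\bar\beta)+\Delta\xi)$, where $\xi$ has density of states $e^{-d\Delta\psi(\xi)}\mu(d\xi)$. Under $\pi_\beta$, the law of $\xi$ is then proportional to
$$e^{d\Delta(\beta\xi-\psi(\xi))}\mu(d\xi). \tag{8}$$

**Step 2: a limiting path.** Given $\beta$, let $\gamma_j$ be the nearest of the $\gamma$'s. Outside block $j$, the function $\beta\xi-\psi(\xi)$ falls away from the block with slope at least $\frac12\min_i(\gamma_{i+1}-\gamma_i)$. The mass of $\mu$ outside the block lies at distance at least $(b/2)^k$ from it. Comparison with the two end atoms therefore shows that (8) gives block $j$ probability $1-o(1)$ as $d\to\infty$. This is uniform in $\beta$, and in $b$ bounded away from zero. In particular,
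$$\sup_\beta|M_d(\beta)/d-U(\beta)|\le3\Delta\quad\text{for large }d. \tag{9}$$

Conditionally on block $j$, the variable $u$ has density proportional to $e^{s\eta(u)}$, where $s=d\Delta(\beta-\gamma_j)$. As $k\to\infty$, uniformly in $s$, this law is within $o(1)$ in total variation of
$$\begin{cases}\mathrm{Unif}[0,y], & s<-k,\\ (1-\theta)\,\mathrm{Unif}[0,1]+\theta\,\mathrm{Unif}[1,2], & |s|\le k,\\ \mathrm{Unif}[2-y,2], & s>k.\end{cases} \tag{10}$$
Here $y$ is the point of $[b,1]$ nearest to $z=2|s|^{-1/k}$, and $\theta$ is $e^s/(1+e^s)$, rescaled affinely so that it maps $[-k,k]$ onto $[0,1]$.

To check this for $|s|\le k$, note that $|s\eta-s\mathbf 1_{(1,2]}|\le k2^{-k}$. For $s<-k$, the weight $e^{s\eta}$ equals 1 on $[0,b]$, equals $e^{-(u/z)^k}$ on $(b,1]$, and is at most $e^{-k/2}$ on $(1,2]$. Since $z\le2$,
$$\int_0^\infty\big|e^{-(u/z)^k}-\mathbf 1_{u\le z}\big|\,du\le2\int_0^\infty\big|e^{-u^k}-\mathbf 1_{u\le1}\big|\,du\to0 .$$
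The case $s>k$ is symmetric.

For large $d$, as $\beta$ increases, the laws (10) run continuously and monotonically through a fixed path, made up of two kinds of pieces.

- *Switch* $j$, for $0\le j\le m$, consists of the mixtures on block $j$ with $0\le\theta\le1$. The path starts at $\theta=\frac12$ in switch $0$, and ends at $\theta=\frac12$ in switch $m$.
- *Valley* $j$ joins switch $j$ to switch $j+1$. We parametrise it by $v\in[-\lambda,\lambda]$, where $\lambda=\log(1/b)$. For $v\le0$ the law is $\mathrm{Unif}[2-be^{-v},2]$ on block $j$. For $v\ge0$ it is $\mathrm{Unif}[0,be^v]$ on block $j+1$. At $v=0$, both are the point mass at the shared atom.

Define acceptance rates on this path by (3) and (4). They do not depend on $k$ or $d$, since the order of the values of $\xi$, with its ties, does not. They approximate the true rates uniformly, as $d\to\infty$ and then $k\to\infty$.

Uniform convergence of the rates implies convergence of $T^*$. Indeed, a ladder with $T\le B$ has all $a_j\ge1/B$, so changing the rates by at most $\epsilon<1/B$ multiplies $T$ by at most $(1-\epsilon B)^{-1}$. Also, deleting a repeated rung only decreases $T$. So we may work on the limiting path.

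**Step 3: the rates on the path.** Formula (3) gives $a_{MC}=1-|\theta-\theta'|$ within a switch, and
$$a_{MC}=e^{-|v-v'|} \tag{11}$$
within a valley. For example, if $0\le v<v'$, then the colder law is a mixture of the hotter law, with weight $e^{v-v'}$, and a law lying strictly above it. If $v<0<v'$, then both chains must be at the shared atom, which has probability $e^{v}e^{-v'}$. When $v$ and $v'$ have the same sign, $a_{ST}$ is also given by (11).

Extend the coordinate $v$ by $v=-\lambda+\log\theta$ on the preceding switch, and by $v=\lambda-\log(1-\theta)$ on the following switch. Then (11) remains true for any two of these points which are not in the same switch. This is because the mixture component further from the valley contributes nothing to (3). Finally, a gap which contains a whole switch has acceptance rate zero.

**Step 4: a ratio near four.** Take $b=2e^{-2}$. The midpoints of consecutive switches overlap only in their shared atom, so $a_{ST}=b/2=e^{-2}$ between them. Hence
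$$T^*_{ST}\le2e^2m(m+1). \tag{12}$$

Consider any MCMCMC ladder with $T<\infty$. It has a rung with $0<\theta<1$ in every switch. Let $\theta_j^-\le\theta_j^+$ be the extreme such rungs in switch $j$, so that $\theta_0^-=\theta_m^+=\frac12$. Call a gap *inner* if it lies between $\theta_j^-$ and $\theta_j^+$ for some $j$, and *outer* otherwise. By (11), and since $2\lambda=4-\log4$,
$$\sum_{\rm outer}\log\frac1{a_i}=\sum_{j=0}^{m-1}\big[2\lambda-\log\theta_j^+-\log(1-\theta^-_{j+1})\big]=4m-\sum_{j=0}^m\log\big[4\theta_j^+(1-\theta_j^-)\big].$$
Write $r_i=1-a_i$. The $r_i$ of the inner gaps of switch $j$ sum to $\theta_j^+-\theta_j^-$. Hence, with the product taken over those gaps,
$$4\theta_j^+(1-\theta_j^-)\le(1+\theta_j^+-\theta_j^-)^2\le\prod(1+r_i)^2 .$$
Applying $x\ge e\log x$ to the outer terms of (2), we obtain
$$\sqrt{T/2}\ \ge\ 2em+\sum_{\rm inner}\big[(1-r_i)^{-1/2}-e\log(1+r_i)\big].$$
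Each bracket is positive. Indeed, $\log(1+r)\le r/\sqrt{1+r}$, so
$$(1-r)\log^2(1+r)\le\frac{r^2(1-r)}{1+r}\le\frac19<e^{-2}.$$
(The bound $1/9$ is clear for $r\le1/3$. For $r\ge1/3$, use $r^2(1-r)\le4/27$.) Thus $T^*_{MC}\ge8e^2m^2$, and by (12) the ratio is at least $4m/(m+1)$.

**Step 5: a ratio near one.** Keep $m$ fixed and let $b\to0$, so that $\lambda\to\infty$. Put a rung at the midpoint of each switch, and cut each valley into $\lceil\lambda\rceil$ equal gaps. All swap rates are then at least $e^{-2}$, so
$$T^*_{MC}\le(2e^2+o(1))\,m^2\lambda^2.$$

On the other hand, a Simulated Tempering ladder with $T\le\lambda^3$ has all its rates at least $\lambda^{-3}$. By monotonicity, each gap then meets each half-valley in a piece of $v$-length at most $3\log\lambda$. So the gaps contained in a given half-valley have total length at least $\lambda-6\log\lambda$. There are $2m$ half-valleys, so (2) and $x\ge e\log x$ give
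$$\sqrt{T/2}\ge em(\lambda-6\log\lambda).$$
Hence the ratio tends to 1.

**Step 6: conclusion.** Given $m$, choose first a small $b_m$, then a large $k$, and then a large $d_m$. By Steps 2, 4 and 5, we can arrange that for all $d\ge d_m$:

- the true ratio is at most $1+5/m$ when $b=b_m$;
- the true ratio is at least $4-5/m$ when $b=2e^{-2}$;
- (9) holds for all $b$ between these two values.

The measure $\mu$ is continuous in $b$ in total variation. So the true ratio is continuous in $b$, by the last paragraph of Step 2. Some $b$ therefore gives a ratio within $5/m$ of $\rho$. Letting $m\to\infty$ sufficiently slowly with $d$ completes the proof. ∎

### 2.3. Relation to Previous Literature.

That Simulated Tempering has the higher acceptance rate on a common ladder is known in physics [14]; see also [19]. This gives the lower bound in (7). A related spectral gap comparison is in [20]. In the other direction, the bound $a_{MC}\ge a_{ST}^2$ is used in [18], and our toy example shows that it cannot be improved on a common ladder.

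The closest result to (6) that we know is [3, Lemma C.17]. It says that the *infinitesimal* rejection rates of the two algorithms,
$$\tfrac12\mathbb E|g(X)-M(\beta)|\quad\text{and}\quad\tfrac12\mathbb E|g(X)-g(X')|,\qquad X,X'\ \text{i.i.d.}\sim\pi_\beta, \tag{13}$$
are within a factor of two. That describes very fine ladders, on which nearly every move is accepted. The ladders which minimise (1) are typically far from this regime, and (6) holds for gaps of every size. Moreover, sharpness at a single temperature would not imply Theorem 2. There one target must be extremal along the whole temperature range, against every choice of ladder.

## 3. Targets with a Limiting Specific Heat

We now ask when the factor is two. Let $f_d$ be any sequence of targets, on any state spaces. We assume that
$$M_d(1)-M_d(\bar\beta)\le Cd \tag{14}$$
for some constant $C$, and that
$$I_d/d\to I\ \text{ in Lebesgue measure on }[\bar\beta,1],\qquad L:=\int_{\bar\beta}^1\sqrt{I(\beta)}\,d\beta>0. \tag{15}$$
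In this section $I$ denotes this limit. Up to a factor $\beta^2$, the quantity $I_d/d$ is the specific heat. Since $I_d=M_d'$, Fatou's lemma gives $\int I\le C$, so $L<\infty$. Non-uniform product targets satisfy both assumptions trivially. In general, $I$ need not be continuous or bounded, and $M_d/d$ may develop jumps.

For $a\in(0,1)$, an *$a$-ladder* is a ladder with $a_j=a$ for $j<n$, and $a_n\ge a$. This is the ladder sought by the iterative procedure of [1, Section 2.2]. It exists because the rates are uniformly continuous.

To treat both algorithms together, let $\kappa=1$ for Simulated Tempering and $\kappa=2$ for MCMCMC. With $\Phi$ the standard normal cdf, put
$$A(\ell)=2\Phi(-\ell\sqrt\kappa/2),\qquad c_*=\max_{\ell>0}\,2\ell^2\Phi(-\ell/2)\doteq1.326 .$$
The function $\ell^2A(\ell)$ is strictly log-concave, and its maximum is $c_*/\kappa$. At its unique maximiser, $A$ takes the value $a_*\doteq0.234$, for either $\kappa$.

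### 3.1. Main Result.

**Theorem 3.** *Assume (14) and (15). Then the following hold for each algorithm as $d\to\infty$.*

*(a) $T^*\sim2\kappa L^2d/c_*$. In particular, $T^*_{MC}/T^*_{ST}\to2$.*

*(b) Let $a\in(0,1)$, and define $\ell_a$ by $A(\ell_a)=a$. An $a$-ladder has $n\sim L\sqrt d/\ell_a$ and $T\sim2L^2d/(a\ell_a^2)$. The empirical distribution of its rungs converges weakly to the density $\sqrt I/L$. Hence it is asymptotically optimal among all ladders if and only if $a=a_*$.*

*(c) Conversely, if a sequence of ladders has $T/T^*\to1$, then for each $\epsilon>0$ the proportion of its gaps with $|a_j-a_*|>\epsilon$ tends to zero.*

Typical gaps have width of order $d^{-1/2}$. The difficulty is that (15) appears to allow a thin spike of $I_d$ inside every gap. The following lemma rules this out. Analyticity forces a thin spike to have a large integral, and (14) leaves room for few such spikes.

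**Lemma 1.** *Under (14) and (15), for each $R>0$,*
$$\sup_{|t|\le R}\big|d^{-1}I_d(\beta+t/\sqrt d)-I(\beta)\big|\to0 \tag{16}$$
*in Lebesgue measure as a function of $\beta$. (Values of $\beta$ within $2R/\sqrt d$ of the endpoints are ignored.)*

*Proof.* We first claim that for all $K,\epsilon>0$ there is a $\delta>0$ with the following property. Let $F$ be the log moment generating function of a centred random variable, finite near $[-2R,2R]$, and let $0\le\sigma^2\le K$. If
$$\int_{-2R}^{2R}F''\le K\qquad\text{and}\qquad\int_{-2R}^{2R}1\wedge|F''-\sigma^2|\le\delta, \tag{17}$$
then $|F''-\sigma^2|\le\epsilon$ on $[-R,R]$.

If not, there are counterexamples $(F_i,\sigma_i^2)$ with $\delta_i\to0$, and we may assume that $\sigma_i^2\to\sigma^2$. Since $F_i(0)=F_i'(0)=0$, we have $0\le F_i\le2RK$ on $[-2R,2R]$. So the moment generating functions are analytic and bounded by $e^{2RK}$ on the strip $|\mathrm{Re}\,z|<2R$, and they are at least 1 on its real segment. By Montel's theorem, a subsequence converges locally uniformly, with all derivatives. Along it, $F_i''$ converges uniformly on $[-R,R]$. By (17) the limit is the constant $\sigma^2$, which is a contradiction. This proves the claim.

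We apply the claim with $\sigma^2=I(\beta)$ and
$$F_d(t)=\log Z_d(\beta+t/\sqrt d)-\log Z_d(\beta)-tM_d(\beta)/\sqrt d, \tag{18}$$
for which $F_d''(t)=d^{-1}I_d(\beta+t/\sqrt d)$. By (14), the first quantity in (17) has integral over $\beta$ at most $4RC$. So this quantity and $I(\beta)$ are both at most $K$, outside a set of measure $(4R+1)C/K$. The second quantity in (17) has integral over $\beta$ at most
$$4R\int1\wedge|I_d/d-I|\,d\beta+\int_{-2R}^{2R}\!\int\big|I(\beta+t/\sqrt d)-I(\beta)\big|\,d\beta\,dt .$$
This tends to zero, by (15) and the continuity of translation in $L^1$. Since $K$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 3.* It suffices to prove each conclusion along some subsequence of any given subsequence. By Lemma 1 and a diagonal argument, we may therefore assume that for almost every $\beta\in(\bar\beta,1)$, the convergence (16) holds for all $R$.

Take any sequence of ladders. Let $w_d(\beta)/\sqrt d$ be the width of the gap containing $\beta$, and let $\alpha_d(\beta)$ be its acceptance rate. We first establish two facts, for almost every $\beta$.

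*(i) Along any subsequence on which $w_d(\beta)\to w<\infty$, we have $\alpha_d(\beta)\to A\big(w\sqrt{I(\beta)}\big)$.*

By (16), the function (18) tends to $I(\beta)t^2/2$ locally uniformly. If $t_d\to t$, then $(g_d-M_d(\beta))/\sqrt d$ has log moment generating function $F_d(t_d+\cdot)-F_d(t_d)$ under $\pi_{\beta+t_d/\sqrt d}$. So it converges in law to $N(tI(\beta),I(\beta))$. Apply this at the two ends of the gap, passing to a further subsequence if necessary. The logarithm $B$ of the Metropolis ratio then converges in law to $N(-s^2/2,s^2)$, where $s^2=\kappa w^2I(\beta)$. As in [1], it follows that $\mathbb E(1\wedge e^B)\to2\Phi(-s/2)$.

*(ii) If $I(\beta)>0$, there is a $c(\beta)>0$ such that $\alpha_d(\beta)\le\exp(-c(\beta)w_d(\beta)^2)$ for all large $d$.*

Let $E_k$ be the set of $u$ such that $I_d(u)\ge d/k$ for all $d\ge k$ in our subsequence. Almost every $\beta$ with $I(\beta)>0$ is a Lebesgue density point of some $E_k$. There is then a $c>0$ such that $|E_k\cap G|\ge c|G|$ for every interval $G\subset[\bar\beta,1]$ containing $\beta$. The distance to the ends of $G$ has integral at least $(c|G|)^2/4$ over $E_k\cap G$. So (5) gives $\alpha_d\le\exp(-c^2w_d^2/8k)$ for $d\ge k$.

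**The lower bound.** Put
$$\tau_d=\alpha_d^{-1/2}/w_d,\qquad\tau=\sqrt{\kappa I/c_*}\,.$$
By (2),
$$\sqrt{T/2d}\ \ge\ d^{-1/2}\sum_ja_j^{-1/2}=\int\tau_d\,d\beta. \tag{19}$$
Suppose that $I(\beta)>0$. Along a subsequence on which $w_d\to0$, we have $\tau_d\ge1/w_d\to\infty$. Along one on which $w_d\to\infty$, we have $\tau_d\to\infty$ by (ii). Along one on which $w_d\sqrt{I}\to\ell\in(0,\infty)$, fact (i) gives
$$\tau_d\to\sqrt{I/(\ell^2A(\ell))}\ \ge\ \tau, \tag{20}$$
with equality only when $A(\ell)=a_*$. Thus $\liminf\tau_d\ge\tau$ almost everywhere. By (19) and Fatou's lemma, every sequence of ladders satisfies
$$\liminf T/d\ \ge\ 2\kappa L^2/c_* . \tag{21}$$

**The $a$-ladder.** Let $\zeta_d=1/w_d$ on the first $n-1$ gaps, and $\zeta_d=0$ on the last gap. Each of the first $n-1$ gaps contributes $d^{-1/2}$ to $\int\zeta_d$. We claim that $\zeta_d\to\sqrt I/\ell_a$ almost everywhere.

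If $I(\beta)>0$, then $w_d(\beta)$ is bounded, by (ii) and $\alpha_d\ge a$. So $\beta$ is eventually outside the last gap, and (i) forces $w_d\sqrt{I}\to\ell_a$. If $I(\beta)=0$, then (i) shows that $w_d$ cannot stay bounded along a subsequence on which $\alpha_d=a$, so $\zeta_d\to0$. This proves the claim.

It remains to show that rungs do not pile up on a small set, such as the neighbourhood of a phase transition. Pinsker's inequality, applied to $\pi_\beta\otimes\pi_{\beta'}$ and $\pi_{\beta'}\otimes\pi_\beta$, gives
$$(\beta'-\beta)\big(M_d(\beta')-M_d(\beta)\big)\ge2(1-a_{MC})^2\ge2(1-a_{ST})^2 .$$
Therefore, by (14),
$$\int\zeta_d^2\,d\beta=\sum_{j<n}\frac1{d(\beta_{j-1}-\beta_j)}\le\frac{C}{2(1-a)^2}.$$
So the $\zeta_d$ are uniformly integrable, and they converge in $L^1$. This gives the asymptotic number of rungs and their limiting distribution. It also gives $T\sim2n^2/a\sim2L^2d/(a\ell_a^2)$, which matches (21) exactly when $a=a_*$. This proves (a) and (b).

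**The converse.** If $T/T^*\to1$, then (19) gives $\limsup\int\tau_d\le\int\tau$. Also $\int(\tau-\tau_d)^+\to0$ by dominated convergence. Hence $\tau_d\to\tau$ in $L^1$, and almost everywhere along a further subsequence. By the case of equality in (20), $\alpha_d\to a_*$ almost everywhere on $\{I>0\}$.

Let $0<\epsilon<a_*$, and let $B_d=\{|\alpha_d-a_*|>\epsilon\}$. The number of gaps in $B_d$ is at most
$$\sqrt d\int_{B_d}\tau_d=\sqrt d\,\Big(\int_{B_d}\tau+o(1)\Big)=o(\sqrt d).$$
The remaining gaps satisfy $\sum a_j^{-1/2}\sim\sqrt d\int\tau$, with bounded terms, so their number is of order $\sqrt d$. This proves (c). ∎

The targets of Theorem 2 satisfy (14). So convergence of the specific heat in (15) cannot be replaced by convergence of the mean energy, even to an analytic limit.

### 3.2. Ising and Potts Distributions.

Consider the ferromagnetic $q$-state Potts model on the box $\{1,\dots,N\}^D$, with free boundary conditions. Thus $d=N^D$ and $g_d=JH$, where $J>0$ and $H$ is the number of nearest-neighbour edges whose two spins agree. The case $q=2$ is the Ising model. The example of [1, Section 3.4] has $D=2$ and, in this normalisation, $J=0.9$.

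**Corollary 2.** *Suppose that either $q=2$ and $D\ge2$, or $D=2$ and $q\ge2$. Then for every $J>0$ and $\bar\beta\in(0,1)$, assumptions (14) and (15) hold as $N\to\infty$. Hence so do the conclusions of Theorem 3.*

*Proof.* Assumption (14) holds because $0\le H\le Dd$.

Next, condition on the spins at odd sites. The even sites then make independent contributions to $H$. With probability bounded below, all the neighbours of a given even site agree, and its contribution then has conditional variance bounded below. So $I_d/d$ is bounded away from zero, and it remains to prove that it converges in measure.

We use the random-cluster representation; see [8] for its standard properties. Given the spins, open each agreeing edge independently with probability $p=1-e^{-\beta J}$. The resulting configuration $\omega$ has the free random-cluster law. Given $H$, the number $S=\sum_e\omega_e$ of open edges is Binomial$(H,p)$, whence
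$$I_d=J^2p^{-2}\big(\mathrm{Var}\,S-(1-p)\,\mathbb ES\big). \tag{22}$$

Let $\delta_p(R)$ be the difference between the wired and free probabilities, in the box $[-R,R]^D$, that a given edge at the origin is open. For every $p\ne p_c$, it decays faster than any power of $R$, by the following published results.

- For $p<p_c$, the wired probability that the origin is connected to the boundary of this box is at most $e^{-cR}$ [6, Theorem 1.2]. The usual monotone coupling then gives exponential decay of $\delta_p$.
- For $D=2$, the critical point is the self-dual point [2]. So the case $p>p_c$ follows from the previous one by duality.
- For $q=2$, $D\ge3$ and $p>p_c$, we have $\delta_p(R)\le\exp(-c(\log R)^{1+c})$ when $4$ divides $R$ [5, Proposition 1.5]. This suffices, since $\delta_p$ is non-increasing.

Call an edge *interior* if it is at distance more than $\sqrt N$ from the boundary, and fix $p\ne p_c$. Let $e$ be interior, and let $R\le\sqrt N$. Conditionally on the edges outside the box of radius $R$ about an endpoint of $e$, the probability that $e$ is open lies between its free and wired values. Together with the FKG inequality, this gives
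$$0\le\mathrm{Cov}(\omega_e,\omega_{e'})\le\delta_p(R)\quad\text{for every }e'\text{ outside that box.}$$
Since $\delta_p(R)\to0$, the infinite-volume measure is unique, and local expectations near interior edges converge uniformly to their infinite-volume values. Edges further than $\sqrt N$ from $e$ contribute $O(N^D\delta_p(\lfloor\sqrt N\rfloor))=o(1)$ to $\mathrm{Cov}(\omega_e,S)$. By dominated convergence, $\mathrm{Cov}(\omega_e,S)$ therefore converges to a finite limit, uniformly over interior $e$.

Write $S=S_{\rm int}+S_\partial$, separating the interior edges from the $o(d)$ others. We have shown that $\mathbb ES/d$ and $\mathrm{Cov}(S_{\rm int},S)/d$ converge for every $p\neq p_c$. The remaining term is nonnegative by the FKG inequality, and differentiating the random-cluster weights gives
$$\mathrm{Cov}(S_\partial,S)=\frac pJ\,\frac{\partial}{\partial\beta}\,\mathbb ES_\partial .$$
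Its integral over $[\bar\beta,1]$ is therefore $o(d)$. So $\mathrm{Var}\,S/d$ converges in measure, and (22) completes the proof. ∎

Here the temperature range may contain the critical point, including the first-order transition of the planar Potts model with $q>4$. It was observed in [1] that the 23% rule places extra rungs near the Ising critical point. Theorem 3(b) identifies their limiting density as $\sqrt I/L$. In particular the limit has no atom at the transition, even when there is latent heat.

### 3.3. Relation to Previous Literature.

The rate 0.23, and the spacing of temperatures according to the square root of the heat capacity, were derived in physics under constant heat capacity or a Gaussian approximation [15, 10]. The proofs in [1, 16] assume a product target. Other targets are explored numerically in [11]. The analyses in [17, 3] need no product structure, but their optimal schedules are derived for a fixed target as the mesh tends to zero. Theorem 3 shows that (14) and (15) by themselves justify the Gaussian approximation at enough temperatures to determine the optimum over all ladders.

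Deducing a central limit theorem from a normal family of generating functions is an old idea; see [4]. The argument there needs a complex neighbourhood of fixed size, free of zeros of the partition function. Lemma 1 works at scale $d^{-1/2}$, and uses only information on the real axis.

## 4. Discussion and Future Work

Under the reset assumption, the factor of two in [1] holds for all targets satisfying (14) and (15). For arbitrary targets it is replaced by the interval $[1,4]$. Several questions remain.

### 4.1. Slow Within-Temperature Mixing.

Inequality (6), and the count of rungs in Theorem 3(b), concern stationary acceptance rates only. So they hold whatever within-temperature updates are used. The interpretation of (1) as a round-trip time does need the reset assumption. In particular, Corollary 2 says nothing about the slowing down of single-site updates near a phase transition.

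### 4.2. Unequal Weights.

As in [1], we have given Simulated Tempering a uniform distribution on the rungs, and MCMCMC one chain per rung. We do not know the sharp constant when the weights and the numbers of chains are optimised as well.

### 4.3. Fine Ladders.

The integrals over $\beta$ of the two rates in (13) are the communication barriers of [3, 17]. The second is $\sqrt2$ times the first when the energy is Gaussian. The limiting path of Section 2.2 does not separate them at all, since the two algorithms have the same acceptance rates within each switch and each half-valley. Thus the factor 4 on that path is purely an effect of finite spacing. It would be interesting to know whether $\sqrt2$ is the largest possible limiting ratio of the two barriers as they tend to infinity.
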